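\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{{\rm R}}
\newcommand{\AT}{{\rm AT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\title{The AT Line as the Threshold for Finding Stable TAP Solutions by Matrix--Vector Products in Ising Models with Invariant Random Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which solutions of the TAP equations can be computed for Ising models with orthogonally invariant random couplings, whose spectrum is bounded and has no upper outliers. An algorithm may use randomness and unlimited computation, but it sees the $N\times N$ coupling matrix only through adaptively chosen matrix--vector products. Suppose that it uses at most a small multiple of $N$ products and returns an accurate solution obeying Plefka's stability condition with a fixed margin. We prove that, up to an exponentially small probability, this solution is replica symmetric: its cavity fields are nearly Gaussian, and it is nearly determined by its overlap. A dichotomy at all temperatures follows. If the replica symmetric equation has a root satisfying the strict de Almeida--Thouless (AT) condition, a stable solution of any fixed accuracy is found with a number of products independent of $N$. Otherwise order $N$ products are necessary. The main step shows that stability forces all memory other than the Onsager term to cancel, with a bound that does not depend on the length of the computation. We give an ensemble in which stable solutions exist on the hard side, and we obtain a linear lower bound for gapped local optima as well.
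\end{abstract}

\section{Introduction}
The equations of Thouless, Anderson and Palmer (TAP) \cite{TAP} reduce the computation of the magnetizations of a disordered Ising model to a system of $N$ nonlinear equations. They were carried over from the Sherrington--Kirkpatrick (SK) model to orthogonally invariant couplings in \cite{PP,OW}, and have been proved for such couplings at high temperature \cite{FLS}. Their value for inference depends on whether they can be solved.

For the SK model, Bolthausen \cite{Bolt} found an iteration that converges above the AT line \cite{AT}. Opper, \c{C}akmak and Winther \cite{OCW} took up general invariant ensembles. Their dynamical functional calculation splits the field on a spin into a Gaussian part and a memory of earlier magnetizations, and their iteration subtracts the memory. Assuming that the response to the remote past dies out, they recover the static Gaussian cavity field, and they find that the iteration becomes unstable at the AT line. They also point out that the subtraction can be done in other ways. The memory-free scheme of \cite{CO} is one of these, and it stops at the same line. Rigorous descriptions of such dynamics are now available \cite{RSF,Tak,Fan,FW,FMWW}.

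These solvers were all built to have Gaussian fields. It is therefore not clear whether the AT line is a property of the design or of the problem. At low temperatures the TAP equations can have stable solutions with strongly non-Gaussian fields. A method with a different memory, with discontinuous decisions or with a much longer run might reach one of them.

In this paper we rule this out for every method that works by matrix--vector products, unless the number of products is proportional to $N$. This order cannot be improved, because $N$ products reveal the matrix. Stability is understood as Plefka's scalar inequality \cite{Plefka} with a margin, at an overlap inside the domain of the R-transform. We assume nothing about the Hessian, the smoothness of the updates or the decay of the response. We prove that a stable approximate solution found with few products has nearly Gaussian cavity fields with the replica symmetric (RS) variance. For such fields Plefka's inequality is the AT condition. Thus the consequence that \cite{OCW} draws from the weak long-term response assumption follows from stability alone, for all algorithms in this class.

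The closest earlier results concern the conjecture that stable local optima of glassy systems are computationally inaccessible \cite{BAKZ,MSS}. Huang and Sellke \cite{HS} proved that polynomials of degree $o(N)$ cannot find gapped local optima of the SK model. They also proved that Langevin dynamics does not find stable optima of spherical models without a field in bounded time; see also \cite{Sellke}. We treat a different class of algorithms, general invariant ensembles and arbitrary fields, and we locate the exact boundary between the easy and the hard case. General first order methods with a fixed number of steps were reduced to message passing in \cite{CMW}. Matrix--vector lower bounds for problems of linear algebra were given in \cite{SER,BHSW}.

The proof uses the Haar conditioning of \cite{RSF,Tak}, which goes back to \cite{Bolt}, and Talagrand's transport inequality \cite{Tal}. The idea that an anomalous response requires marginal stability comes from the physics of spin glass dynamics \cite{Som,CK}. Our main contribution is Proposition~\ref{prop:memory}, which turns this idea into an estimate that is uniform over all computations.

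Section~2 defines the ensembles and the algorithms, and Section~3 states the results. Section~4 gives a single-site description of an arbitrary algorithm. In Section~5 we prove the cancellation of memory and deduce the theorems. Section~6 treats examples and Section~7 discusses the limits of the results. Three longer proofs are placed in the Appendix.

\section{Invariant Ensembles and Matrix--Vector Algorithms}
We consider spins $S\in\{\pm1\}^N$ with Gibbs weight $\exp(\frac12S^\dagger JS+h^\dagger S)$, where $\dagger$ denotes transposition and
\[
J=O^\dagger\Lambda O,\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_N).
\]
The matrix $O$ is Haar distributed on the orthogonal group. The eigenvalues and the fields are nonrandom and include the inverse temperature. Throughout we make the following assumption.
\begin{itemize}
\item[(A)] The eigenvalues are bounded uniformly in $N$. Their empirical law converges weakly to a law ${\rm P}$ which is not a point mass, and $\max_j\lambda_j\to\lambda_+$, the upper end of the support of ${\rm P}$. The empirical law of the $h_i$ converges weakly to a law $\nu$.
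\end{itemize}
If $\Lambda$ is random, independent of $O$ and satisfies (A) almost surely, our statements apply conditionally on $\Lambda$. This covers the SK and Gaussian Hopfield models. Constants may depend on the model, but never on $N$ or on the algorithm.

We keep the diagonal of $J$, which does not affect the Gibbs distribution. By concentration on the sphere, every fixed Euclidean unit vector $u$ satisfies
\begin{equation}\label{levy}
\PP\big(|u^\dagger Ju-N^{-1}{\rm tr}J|>t\|\Lambda\|_{\rm op}\big)\le 2e^{-cNt^2}
\end{equation}
with an absolute constant $c>0$. In particular the diagonal is asymptotically constant.

For vectors in $\RR^N$ we use $\langle u,v\rangle=N^{-1}u^\dagger v$ and $\|v\|^2=\langle v,v\rangle$. For random variables $\|\cdot\|$ is the $L^2$ norm. The unnormalized Euclidean norm is $|\cdot|$.

\subsection{The R-transform}
The function ${\rm M}(z)=\int(z-\lambda)^{-1}{\rm dP}(\lambda)$ decreases on $(\lambda_+,\infty)$ from a value $\chi_+\in(0,\infty]$ to $0$. The R-transform $\R(\chi)={\rm M}^{-1}(\chi)-1/\chi$ is smooth on $[0,\chi_+)$. The values $\R(0)$ and $\R'(0)$ are the mean and the variance of ${\rm P}$. We define
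\[
A_\chi(\lambda)=\frac{\lambda-\R(\chi)}{1-\chi(\lambda-\R(\chi))},\qquad \kappa(\chi)=\int A_\chi^2\,{\rm dP}>0 .
\]
With $z={\rm M}^{-1}(\chi)$ we have $1+\chi A_\chi(\lambda)=1/(\chi(z-\lambda))$. Integrating this identity and its square, and using $\R'(\chi)=1/{\rm M}'(z)+\chi^{-2}$, gives
\begin{equation}\label{ident}
\int A_\chi\,{\rm dP}=0,\qquad \R'=\frac{\kappa}{1+\chi^2\kappa},\qquad
1-\kappa(\alpha-\chi^2)=(1+\chi^2\kappa)(1-\alpha\R')
\end{equation}
for every real $\alpha$. These formulas also hold at $\chi=0$.

Let $\chi$ range over a compact subset of $[0,\chi_+)$. By (A), for large $N$ the denominators of $A_\chi(\lambda_j)$ are bounded away from zero. Hence $A_\chi(\lambda_j)$ is bounded and Lipschitz in $\chi$, and the averages of $A_\chi(\lambda_j)$ and $A_\chi(\lambda_j)^2$ over $j$ converge uniformly to $0$ and $\kappa(\chi)$.

\subsection{Stable Solutions of the TAP Equations}
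For $m\in[-1,1]^N$ we set
\[
q=\|m\|^2,\qquad \chi=1-q,\qquad \alpha=\frac1N\sum_i(1-m_i^2)^2,\qquad \phi=Jm-\R(\chi)m,
\]
where the last definition requires $\chi<\chi_+$. The cavity fields are $h+\phi$, and the TAP equations read $m=\tanh(h+\phi)$. We call $m$ an \emph{$\eps$-solution} if $\|m-\tanh(h+\phi)\|\le\eps$. We call it \emph{$\gamma$-stable} if
\begin{equation}\label{stable}
\chi\le\chi_+-\gamma\qquad\text{and}\qquad \alpha\,\R'(\chi)\le1-\gamma .
\end{equation}
The first inequality keeps $\chi$ inside the domain of $\R$. The second is Plefka's condition for an invariant ensemble.

Let $H\sim\nu$ and $Z\sim\mathcal N(0,1)$ be independent. For $q\in[0,1]$ with $1-q<\chi_+$ we define
\[
\sigma_q^2=q\R'(1-q),\qquad \Psi(q)=\E\tanh^2(H+\sigma_qZ),\qquad \AT(q)=\R'(1-q)\,\E\sech^4(H+\sigma_qZ).
\]
Such a $q$ is a \emph{stable RS root} if $\Psi(q)=q$ and $\AT(q)<1$.

\subsection{The Class of Algorithms}
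An algorithm knows $h$ and $\Lambda$ and has a random seed independent of $O$. In each step it chooses a vector $v\in\RR^N$ and asks for either $Ov$ or $O^\dagger v$. We call this one \emph{product}. Its choices and its output are arbitrary measurable functions of the seed and of the answers received so far. The seed and the answers together form the \emph{transcript}.

Computing $Jv$ takes two products, and so does computing $F(J)v$ for any function $F$. The class therefore contains the iterations of \cite{Bolt,OCW,CO}, with any choice of memory terms or damping. It also contains gradient methods, discretized Langevin dynamics, annealing schedules and restarts.

\section{The Results for Arbitrary Algorithms}
We measure the distance between laws on $\RR^2$ by $d(\pi,\pi')=\sup_F|\int F\,{\rm d}\pi-\int F\,{\rm d}\pi'|$, where $F$ runs over the $1$-Lipschitz functions bounded by $1$. We write $\hat\pi$ for the empirical law of the pairs $(h_i,\phi_i)$.

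\begin{theorem}\label{thm:main}
Assume {\rm(A)} and fix $\gamma\in(0,\frac12]$. There are $c,C>0$ with the following property. Let $\eps\in(0,\frac12]$, $\eta=c\eps^2/\log(1/\eps)$ and $N\ge N_0(\gamma,\eps)$. Let an algorithm use at most $\eta N$ products and return $m,m^*\in[-1,1]^N$. Then with probability at least $1-e^{-\eta N}$:
\begin{itemize}
\item[(i)] If $m$ is a $\gamma$-stable $\eps$-solution, then $d\big(\hat\pi,\ \nu\otimes\mathcal N(0,\sigma_q^2)\big)\le C\eps$.
\item[(ii)] If $m$ and $m^*$ are both $\gamma$-stable $\eps$-solutions, then
\[
\|m-m^*\|\le C\big(\eps+\big|\|m\|-\|m^*\|\big|\big).
\]
\end{itemize}
\end{theorem}

We can test (i) against $\tanh^2(h+\phi)$ and $\sech^4(h+\phi)$. With a larger constant $C$ this gives
\begin{equation}\label{scalar}
|q-\Psi(q)|\le C\eps,\qquad \AT(q)\le1-\gamma+C\eps .
\end{equation}
Two algorithms run one after the other are again an algorithm. So (ii) says that all methods which reach a stable solution with a given overlap reach essentially the same vector.

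\begin{theorem}\label{thm:threshold}
Assume {\rm(A)}.
\begin{itemize}
\item[(a)] Let $q$ be a stable RS root. There are $\gamma,C>0$ such that, for every $\eps\in(0,\frac12]$, an algorithm with at most $C\log(1/\eps)$ products returns a $\gamma$-stable $\eps$-solution with $|\|m\|^2-q|\le\eps$, with probability tending to one.
\item[(b)] Suppose that there is no stable RS root. For every $\gamma>0$ there are $\eps,\eta>0$ such that, for large $N$, any algorithm with at most $\eta N$ products returns a $\gamma$-stable $\eps$-solution with probability at most $e^{-\eta N}$.
\end{itemize}
\end{theorem}

Part (a) is achieved by the iteration of \cite{CO} and is essentially known; see \cite{FW} for its rigorous analysis at high temperature. We include a proof in Appendix~B to have it in the full range. The new statement is (b), which includes the AT line itself.

The same argument applies at zero temperature.

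\begin{theorem}\label{thm:gap}
Assume {\rm(A)} and fix $\Delta>0$. There are $\eps,\eta>0$ such that the following holds for large $N$. An algorithm with at most $\eta N$ products has probability at most $e^{-\eta N}$ of returning $S\in\{\pm1\}^N$ with
$S_i(h_i+\sum_{j\ne i}J_{ij}S_j)\ge\Delta$ at all but $\eps N$ sites.
\end{theorem}

\section{The Effective Single-Site Description}
Dynamical functional theory replaces an iteration by a scalar process, driven by Gaussian noise and by its own past. We need a version that does not refer to a particular iteration. We construct two probability spaces, one for a typical site ($a=1$) and one for a typical eigendirection ($a=2$), and a unitary map between them which stands for $O$. Related decompositions of a random matrix product into a Gaussian part and a reaction part appear in \cite{Yang,JP}.

\subsection{The Gaussian Tower}
Write $\bar a=3-a$ and let $\omega_1,\omega_2$ be random vectors. On a space $\Omega_a$ carrying $\omega_a$ we build increasing closed spaces $\cH^a_\ell$ of centred, jointly Gaussian variables independent of $\omega_a$. Start with $\cH^a_0=\cK^a_{-1}=\{0\}$. Given $\cH^a_\ell$, set
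\[
\cF^a_\ell=\sigma(\omega_a,\cH^a_\ell),\qquad \cK^a_\ell=L^2(\cF^a_\ell)\ominus\cH^a_\ell .
\]
Choose an orthonormal basis of $\cK^{\bar a}_\ell\ominus\cK^{\bar a}_{\ell-1}$, and let $U$ map it to new independent standard Gaussians on $\Omega_a$. Together with $\cH^a_\ell$ these span $\cH^a_{\ell+1}$. The new variables are centred and independent of $\cF^a_\ell$, so the spaces $\cK^a_\ell$ increase as well.

We equip $\Omega_a$ with the $\sigma$-algebra generated by all $\cF^a_\ell$, and denote the closed unions of the two sequences by $\cH^a$ and $\cK^a$. Then
\[
L^2(\Omega_a)=\cH^a\oplus\cK^a,\qquad U\cK^{\bar a}_{\ell-1}=\cH^a_\ell .
\]
On $\cH^a$ we define $U$ as the inverse of $U:\cK^{\bar a}\to\cH^a$. Thus $U$ maps each $L^2(\Omega_a)$ unitarily onto the other, and $U^2$ is the identity. We call this structure the \emph{tower} over $(\omega_1,\omega_2)$. The component of a variable in $\cH^a$ is its Gaussian part, and the component in $\cK^a$ is its \emph{memory}.

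Let $P_\ell$ be conditional expectation on $\cF^a_\ell$, and let $P_{-1}=0$. These projections preserve $\cH^a$ and $\cK^a$. For $\ell\ge0$ the construction gives
\begin{equation}\label{shift}
P_\ell UY=UP_{\ell+1}Y\quad(Y\in\cH^{\bar a}),\qquad P_\ell Up=UP_{\ell-1}p\quad(p\in\cK^{\bar a}).
\end{equation}

We will apply scalar functions $f(y)=f(\omega_a,y)$ with $f(0)\in L^2$ and with bounded derivative $f'=\partial_yf$. For $Y,Y^*\in\cH^a$ we have
\begin{gather}
\text{the Gaussian part of $f(Y)$ is }\ \E[f'(Y)]\,Y,\label{stein}\\
\|f(Y)-f(Y^*)\|\le\|f'(Y)\|\,\|Y-Y^*\|\qquad\text{if }\|Y\|=\|Y^*\|.\label{hermite}
\end{gather}
The first statement is Gaussian integration by parts. For the second, condition on $\omega_a$, expand $f$ in Hermite polynomials, and use $1-\varrho^n\le n(1-\varrho)$ for the correlation $\varrho\in[-1,1]$ of $Y$ and $Y^*$.

\subsection{Representation of an Algorithm}
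\begin{proposition}\label{prop:transfer}
For $k,B\ge1$ there is $c_0>0$ with the following property. Let $\delta\in(0,\frac12]$, $\eta_0=c_0\delta^2/\log(1/\delta)$ and $N\ge N_0(k,B,\delta)$. Let an algorithm use at most $\eta_0N$ products and return $z_1,\dots,z_k\in\RR^N$. Put $z^1_j=z_j$ and $z^2_j=Oz_j$. Let $E$ be an event determined by the transcript, with $\PP(E)\ge e^{-\eta_0N}$, on which all $\|z_j\|\le B$.

Then there are a probability law $\QQ$ concentrated on $E$, a tower, $\cF^a_0$-measurable indices $I_a\in\{1,\dots,N\}$ and variables $\zeta^a_j\in L^2(\Omega_a)$ such that
\begin{gather}
\E F(I_a,\zeta^a_1,\dots,\zeta^a_k)=\E_\QQ\frac1N\sum_iF\big(i,z^a_1(i),\dots,z^a_k(i)\big)\quad\text{for all measurable }F\ge0,\label{law}\\
\|U\zeta^1_j-\zeta^2_j\|\le\delta\qquad(1\le j\le k).\label{link}
\end{gather}
\end{proposition}

The proof is in Appendix~A. The order parameters of an arbitrary algorithm need not be self-averaging. The proof makes them nearly nonrandom by conditioning, and shows that the conditioning hardly moves the Gaussian noise.

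\section{The Cancellation of Memory at Stable Points}
\subsection{The Main Estimate}
\begin{proposition}\label{prop:memory}
Let $L\ge1$, $\gamma\in(0,\frac12]$ and $\eps>0$. In any tower, let $f_a=f_a(\omega_a,\cdot)$ be twice differentiable with $f_a(0)\in L^2$ and $|f_a'|,|f_a''|\le L$. Let $w_a\in L^2(\Omega_a)$ satisfy $\|w_a\|\le L$ and
\begin{equation}\label{hyp}
\|f_a(w_a)-Uw_{\bar a}\|\le\eps,\qquad|\E f_a'(w_a)|\le\eps\qquad(a=1,2),
\end{equation}
\begin{equation}\label{hyp2}
\|f_1'(w_1)\|^2\,\|f_2'(w_2)\|^2\le1-\gamma .
\end{equation}
Then the memory of each $w_a$ has norm at most $C\eps$, where $C$ depends only on $L$ and $\gamma$.
\end{proposition}

\begin{proof}
Write $w_a=Y_a+p_a$ with $Y_a\in\cH^a$ and $p_a\in\cK^a$. For $\ell\ge-1$ define the tails
\[
t^a_\ell=\|Y_a-P_\ell Y_a\|,\qquad r^a_\ell=\|p_a-P_\ell p_a\| .
\]
They are at most $L$, are nonincreasing in $\ell$ and tend to zero. We have to bound $r^a_{-1}$.

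Put $\theta=(1-\gamma)^{1/4}$. By \eqref{hyp2} we can choose $\theta_a$ with $\|f_a'(w_a)\|\le\theta_a\le L$ and $\theta_1\theta_2=\theta^2$. Then $\theta_a\ge\theta^2/L$. Below $K,K_1,K_2,K_3\ge1$ depend only on $L$ and $\gamma$.

Fix $a$ and $\ell\ge0$, and drop these indices from $f,w,Y,p,t,r$. Set
\[
\tilde Y=Y-P_\ell Y,\qquad\tilde p=p-P_\ell p,\qquad v=w-\tilde p=P_\ell w+\tilde Y .
\]
The variable $\tilde Y$ is Gaussian with variance $t^2$ and is independent of $\cF^a_\ell$. By \eqref{shift},
\begin{equation}\label{split}
(1-P_\ell)Uw_{\bar a}=U(1-P_{\ell+1})Y_{\bar a}+U(1-P_{\ell-1})p_{\bar a}.
\end{equation}
The first term on the right lies in $\cK^a$ and has norm $t^{\bar a}_{\ell+1}$. The second lies in $\cH^a\ominus\cH^a_\ell$ and has norm $r^{\bar a}_{\ell-1}$.

\emph{Step 1: the Gaussian tail contracts towards higher levels.}
The Gaussian Poincar\'e inequality, applied conditionally on $\cF^a_\ell$, gives
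\[
\|(1-P_\ell)f(v)\|\le t\,\|f'(v)\|\le t(\theta_a+Lr).
\]
Moreover $\|f(w)-f(v)\|\le Lr$. From \eqref{hyp} and \eqref{split} we get
\begin{equation}\label{up}
t^{\bar a}_{\ell+1}\le\theta_at+2L^2r+\eps .
\end{equation}

\emph{Step 2: a small memory tail contracts towards lower levels.}
By \eqref{hyp} and \eqref{split},
\[
r^{\bar a}_{\ell-1}\le\eps+\sup_Z\E[Zf(w)],
\]
where $Z$ runs over the unit ball of $\cH^a\ominus\cH^a_\ell$. The pair $(Z,\tilde Y)$ is Gaussian and independent of $\cF^a_\ell$. Integration by parts yields
\[
|\E[Zf(v)]|=|\E[Z\tilde Y]|\;|\E f'(v)|\le t(\eps+Lr).
\]
Next, $f(w)-f(v)=D\tilde p$ with $D=\int_0^1f'(v+u\tilde p)\,{\rm d}u$. Therefore $|\E[Z(f(w)-f(v))]|\le\|ZD\|\,r$. We have
\[
|D-f'(P_\ell w)|\le L\min\{2,|\tilde Y|+|\tilde p|\}\le L\sqrt{2(|\tilde Y|+|\tilde p|)},
\]
so the $L^4$ norm of this difference is at most $L\sqrt{2(t+r)}$. Independence gives $\|Zf'(P_\ell w)\|\le\|f'(P_\ell w)\|\le\theta_a+L(t+r)$. With $\E Z^4\le3$ and H\"older's inequality we find
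\[
\|ZD\|\le\theta_a+L(t+r)+2L\sqrt{t+r}.
\]
Since $t+r\le2L$, these bounds combine to
\begin{equation}\label{down}
r^{\bar a}_{\ell-1}\le\big(\theta_a+K\sqrt{t+r}\big)r+K\eps .
\end{equation}

\emph{Step 3: only boundedly many levels matter.}
Let $t_\ell=\max_a\sqrt{\theta_a}\,t^a_\ell$ and $r_\ell=\max_a\sqrt{\theta_a}\,r^a_\ell$. Note that $\sqrt{\theta_{\bar a}}\,\theta_a=\theta\sqrt{\theta_a}$. After enlarging $K$, we have $t_\ell,r_\ell\le K$ and, for all $\ell\ge0$,
\begin{equation}\label{pair}
t_{\ell+1}\le\theta t_\ell+K(r_\ell+\eps),\qquad
r_{\ell-1}\le\big(\theta+K\sqrt{t_\ell+r_\ell}\big)r_\ell+K\eps .
\end{equation}
In particular $r_{\ell-1}+\eps\le K_1(r_\ell+\eps)$.

Define $\tau$ by $K\sqrt\tau=(1-\theta)/2$, and let $n\ge0$ be the first level with $t_n+r_n\le\tau$. Monotonicity and \eqref{pair} give
\[
r_n\le r_{n-1}\le\tfrac12(1+\theta)\,r_n+K\eps .
\]
Hence $r_n+\eps\le K_2\eps$, and therefore
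\begin{equation}\label{growth}
r_{n-j}+\eps\le K_2K_1^j\eps\qquad(0\le j\le n+1).
\end{equation}

Let $k\ge1$ be the least integer with $K\theta^{k-1}\le\tau/2$. It depends only on $L$ and $\gamma$. Suppose that $n\ge k$. We iterate the first inequality of \eqref{pair} from level $n-k$ to level $n-1$ and use \eqref{growth}. This gives
\[
t_{n-1}+r_{n-1}\le\tau/2+K_3\eps .
\]
For $\eps\le\tau/(2K_3)$ this contradicts the choice of $n$. So $n<k$, and \eqref{growth} yields $r_{-1}\le K_2K_1^k\eps$. For larger $\eps$ the claim follows from $\|p_a\|\le L$.
\end{proof}

\subsection{The Law of the Cavity Fields}
We now prove Theorem~\ref{thm:main}. Both distances in the theorem are at most $2$, so we may assume that $\eps$ is smaller than a constant depending on $\gamma$. The symbol $\approx$ will mean equality up to $C\eps$, in absolute value or in norm.

Four further products give $Jm$ and $Jm^*$. We regard $m,\phi,m^*,\phi^*$ as the output, setting a field to zero where it is undefined. Under \eqref{stable} their norms are bounded by a constant $B$. Let $\eta_0$ be given by Proposition~\ref{prop:transfer} with $k=4$ and $\delta=\eps$, and put $\eta=\eta_0/2$.

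Consider any event of probability at least $\frac12e^{-\eta N}$, determined by the transcript, on which both outputs are $\gamma$-stable $\eps$-solutions. We will show that it contains a point at which the conclusions of (i) and (ii) both hold. Applied to the event that (ii) fails, and with $m^*=m$ to the event that (i) fails, this proves the theorem.

The possible laws $\hat\pi$ form a tight family, which is therefore totally bounded for $d$. So we can divide the event into cells, whose number does not depend on $N$, on each of which $\|m\|$, $\|m^*\|$ and $\hat\pi$ vary by at most $\eps$. For large $N$ one cell $E$ has probability at least $e^{-\eta_0N}$. We apply Proposition~\ref{prop:transfer} to $E$, and write $\zeta^a_m,\zeta^a_\phi$ for the variables representing $m$ and $\phi$.

From now on $q$ and $\chi=1-q$ denote the values at one fixed point of $E$, and $\kappa=\kappa(\chi)$. Put $x=m-\chi\phi$. On $E$ we have $\phi\approx(J-\R(\chi))(x+\chi\phi)$, and hence
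\begin{equation}\label{twosided}
x\approx\tanh(h+\phi)-\chi\phi,\qquad O\phi\approx A_\chi(\Lambda)\,Ox .
\end{equation}
Accordingly we choose
\begin{equation}\label{choice}
f_1(y)=\tanh(h_{I_1}+y)-\chi y,\qquad f_2(y)=A_\chi(\lambda_{I_2})\,y,
\end{equation}
together with $w_1=\zeta^1_\phi$ and $w_2=\zeta^2_m-\chi\zeta^2_\phi$. By \eqref{law}, \eqref{link} and \eqref{twosided}, $f_a(w_a)\approx Uw_{\bar a}$ for both $a$. With $\bar\alpha=\E_\QQ\alpha$, and for large $N$, \eqref{law} also gives
\[
\E f_a'(w_a)\approx0,\qquad\|f_1'(w_1)\|^2\approx\bar\alpha-\chi^2,\qquad\|f_2'(w_2)\|^2\approx\kappa .
\]
Stability on $E$ implies $\bar\alpha\R'(\chi)\le1-\gamma+C\eps$. By the last identity in \eqref{ident}, condition \eqref{hyp2} then holds with $\gamma/2$ in place of $\gamma$. Proposition~\ref{prop:memory} shows that $w_a\approx Y_a$ with $Y_a\in\cH^a$. Consequently
\begin{equation}\label{gauss}
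f_a(Y_a)\approx UY_{\bar a},\qquad\zeta^1_m\approx UY_2+\chi Y_1 .
\end{equation}

Since $Y_2$ is independent of $I_2$, the first relation gives $\|Y_1\|\approx\sqrt\kappa\,\|Y_2\|$. The two terms in the second relation are orthogonal, because $UY_2\in\cK^1$. Hence $\sqrt q\approx\sqrt{1+\chi^2\kappa}\,\|Y_2\|$. With \eqref{ident} we obtain
\begin{equation}\label{norms}
\|Y_1\|\approx\sigma_q,\qquad\|Y_2\|\approx\sigma_q/\sqrt\kappa .
\end{equation}

The law of $(h_{I_1},w_1)$ is $\E_\QQ\hat\pi$, and $Y_1$ is Gaussian and independent of $I_1$. For large $N$ the law $\E_\QQ\hat\pi$ is therefore within $C\eps$ of $\nu\otimes\mathcal N(0,\sigma_q^2)$. On $E$ we have $d(\hat\pi,\E_\QQ\hat\pi)\le\eps$, and $\sigma_q$ is a Lipschitz function of $\sqrt q$. So the conclusion of (i) holds everywhere on $E$.

\subsection{Uniqueness of the Reachable Solution}
The same argument applies to $m^*$ in the same tower. It gives an overlap $q^*$, functions $f_a^*$ and Gaussians $Y_a^*$. Put $\eps'=\eps+|\sqrt q-\sqrt{q^*}|$.

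By \eqref{choice}, $\|f_a(Y_a^*)-f_a^*(Y_a^*)\|\le C\eps'$. By \eqref{norms}, we can move $Y_a^*$ within $\cH^a$ by at most $C\eps'$ so that $\|Y_a^*\|=\|Y_a\|$. Then \eqref{gauss} and \eqref{hermite} give
\[
\|Y_{\bar a}-Y_{\bar a}^*\|\le\|f_a'(Y_a)\|\,\|Y_a-Y_a^*\|+C\eps'\qquad(a=1,2).
\]
For small $\eps$ the product of the two factors $\|f_a'(Y_a)\|$ is at most $1-\gamma/8$. Hence $\|Y_a-Y_a^*\|\le C\eps'$. By \eqref{gauss} and \eqref{law}, $\E_\QQ\|m-m^*\|^2\le(C\eps')^2$. On $E$ we have $\eps'\le3\eps+|\|m\|-\|m^*\||$, so the conclusion of (ii) holds at some point of $E$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{The AT Threshold}
We prove Theorem~\ref{thm:threshold}(b), for which we may take $\gamma\le\frac12$. Consider the continuous function
\[
\max\{|q-\Psi(q)|,\ \AT(q)-1+\gamma\}
\]
on the compact set of $q\in[0,1]$ with $1-q\le\chi_+-\gamma$. If there is no stable RS root, it is positive, and hence bounded below by a positive constant. For small $\eps$ no $q$ in this set satisfies \eqref{scalar}. A $\gamma$-stable $\eps$-solution can therefore be returned only on the exceptional event of Theorem~\ref{thm:main}. \qed

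\subsection{Gapped Local Optima}
We prove Theorem~\ref{thm:gap}. Two further products give $\phi=(J-\R(0))S$. By \eqref{levy}, $\max_i|J_{ii}-\R(0)|\le\Delta/2$ except with exponentially small probability. It thus suffices to bound the probability of the event $E$ that $S_i(h_i+\phi_i)\ge\Delta/2$ at all but $\eps N$ sites.

Take $\eta_0$ from Proposition~\ref{prop:transfer} with $\delta=\sqrt\eps$ and outputs $S,\phi$. Suppose that $\PP(E)\ge e^{-\eta_0N}$. Fix a smooth function $s:\RR\to[-1,1]$ with $s(u)={\rm sign}(u)$ for $|u|\ge\Delta/2$, and set
\[
f_1(y)=s(h_{I_1}+y),\qquad f_2(y)=(\lambda_{I_2}-\R(0))\,y,\qquad w_1=\zeta^1_\phi,\qquad w_2=\zeta^2_S .
\]
Outside a set of probability at most $\eps$ we have $f_1(w_1)=\zeta^1_S$ and $f_1'(w_1)=0$. So \eqref{hyp} holds with error $C\sqrt\eps$, and for small $\eps$ condition \eqref{hyp2} holds with $\gamma=\frac12$.

By Proposition~\ref{prop:memory}, each $w_a$ is within $C\sqrt\eps$ of some $Y_a\in\cH^a$. As $\|w_2\|=1$, it follows as in \eqref{norms} that $|\|Y_1\|-\sqrt{\R'(0)}|\le C\sqrt\eps$. For small $\eps$ and large $N$, the probability of $|h_{I_1}+Y_1|<\Delta/4$ is then at least a constant $c_1>0$ that does not depend on $\eps$. But the probability of $|h_{I_1}+w_1|<\Delta/2$ is at most $\eps$. Chebyshev's inequality gives $c_1\le\eps+16C^2\eps/\Delta^2$, which is false for small $\eps$. Thus $\PP(E)<e^{-\eta_0N}$, and any sufficiently small $\eta<\eta_0$ proves the theorem. \qed

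\section{Examples}
\subsection{Example 1: The SK Model}
Here $J=\beta W$, where $W$ is a GOE matrix with off-diagonal variance $1/N$. We have $\R(\chi)=\beta^2\chi$ and $\chi_+=1/\beta$. Since $\chi^2\le\alpha$, the second inequality in \eqref{stable} implies the first, with margin $\gamma/(2\beta)$. For a uniform field $h$, a stable RS root is a solution of
\[
q=\E\tanh^2(h+\beta\sqrt qZ),\qquad\beta^2\,\E\sech^4(h+\beta\sqrt qZ)<1 .
\]
The boundary between the two cases of Theorem~\ref{thm:threshold} is thus the classical AT line.

\subsection{Example 2: The Random Orthogonal Model}
Let ${\rm P}=\frac12(\delta_\beta+\delta_{-\beta})$ and $h=0$. Then $\chi_+=\infty$, and \eqref{ident} gives $\AT(0)=\R'(1)<1$. So $m=0$ is a stable solution at every temperature. The calculation of \cite{PP} predicts exponentially many further solutions at low temperatures.

No stable solution away from zero can be reached. Indeed, at zero field the Gaussian Poincar\'e inequality gives $\Psi(q)\le q\,\AT(q)$. Together with \eqref{scalar} this forces $\|m\|^2\le C\eps$ for the outputs covered by Theorem~\ref{thm:main}. This conclusion holds at zero field for every ensemble satisfying (A).

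\subsection{Example 3: Stable Solutions Beyond the AT Line}
Theorem~\ref{thm:threshold}(b) would say little if stable solutions simply ceased to exist at the AT line. We show that they need not. Up to a shift, the ensemble in part (a) below is the two-point generalization of the random orthogonal model proposed at the end of \cite{OCW}.

\begin{proposition}\label{prop:exist}
In each of the following models there is no stable RS root. Nevertheless, for some $\gamma>0$, an exact $\gamma$-stable solution exists with probability tending to one.
\begin{itemize}
\item[(a)] $J=-\rho^{-4}\Pi$, where $\Pi$ projects on a uniformly random subspace of dimension $\lfloor\rho N\rfloor$, the limiting law of the fields is $\nu=\mathcal N(0,\rho^{-4})$, and $\rho>0$ is a sufficiently small constant.
\item[(b)] The SK model with a uniform field $h$ and $\beta\ge\beta_0(h)$. Here existence relies on \cite[Theorem~3]{DGZ}, whose proof contains a numerical verification.
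\end{itemize}
\end{proposition}

The proof is in Appendix~C. In these models, for small fixed $\gamma$ and $\eps$, the number of products needed to find a $\gamma$-stable $\eps$-solution with high probability lies between $\eta N$ and $N$.

\section{Discussion and Outlook}
We have shown that the Gaussian field, which served as a design principle in \cite{OCW}, is forced on any method that reaches a stable TAP solution with few matrix--vector products. The choice of memory terms can change whether and how fast an iteration converges. It cannot enlarge the set of reachable stable solutions beyond the RS ones.

The results have definite limits. They count products and are not lower bounds on running time, since an algorithm that reads every entry of $J$ is outside the class. They do not extend as stated to couplings with values $\pm1$, where one product in exact arithmetic reveals the matrix. They say nothing about marginal solutions or about solutions that violate \eqref{stable}. Nor do they assert that a reachable solution equals the Gibbs magnetization.

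Several questions remain. Our constants deteriorate quickly as $\gamma\to0$, and their true behaviour near the AT line is open. Propositions~\ref{prop:transfer} and \ref{prop:memory} use no special property of $\tanh$, which suggests applications to continuous spins and to inference problems. It would also be of interest to know whether Theorem~\ref{thm:main} holds for polynomials of degree $o(N)$ in the couplings, the class studied in \cite{HS}.

\appendix
\section{Proof of Proposition \ref{prop:transfer}}
\subsection{Gaussian form of the transcript}
Fix a value of the seed for which the conditional probability of $E$ is at least $e^{-\eta_0N}$. Append the products $Oz_j$, and insert dummy products so that $O$ and $O^\dagger$ alternate. There are now $T\le3\eta_0N$ steps, and $T\le N/2$ if $c_0$ is small.

Each step produces a pair $(v,Ov)$, whose members we assign to sides $1$ and $2$. We replace each query by its normalized component orthogonal to the earlier vectors on its side. If that component vanishes, we use any new orthogonal vector of norm one. The original answers can be recovered by linearity. We obtain orthonormal systems $(e^1_s)_{s\le T}$ and $e^2_s=Oe^1_s$, and
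\[
z^a_j=\sum_sc_{js}e^a_s,\qquad|c_j|=\|z_j\| .
\]
Let $\cT_a$ be the nonrandom set of steps whose answer lies on side $a$. For $s\notin\cT_a$ the vector $e^a_s$ is determined by the earlier steps.

Given the earlier steps, $O$ is uniform among the orthogonal maps with $Oe^1_u=e^2_u$ for $u<s$. This follows by induction from the invariance of Haar measure. The next answer is therefore uniform on the unit sphere of the orthogonal complement. So we may generate the answers as
\[
e^a_s=\Pi_sg_s/\|\Pi_sg_s\|\qquad(s\in\cT_a),
\]
where $g_1,\dots,g_T$ are independent standard Gaussian vectors and $\Pi_s$ projects orthogonally to $e^a_1,\dots,e^a_{s-1}$. Then
\[
g_s-e^a_s=\sum_{u<s}\langle g_s,e^a_u\rangle e^a_u+(\|\Pi_sg_s\|-1)\,e^a_s .
\]
By successive conditioning, the coefficients $\langle g_s,e^a_u\rangle$ with $u<s$, $s\in\cT_a$ are independent $\mathcal N(0,1/N)$ variables. By the usual net argument, the matrix they form has operator norm at most $C(\sqrt T+t)/\sqrt N$, except with probability $2e^{-t^2}$. Also $N\|\Pi_sg_s\|^2$ is chi-squared with $N-s+1$ degrees of freedom. Thus, for an absolute constant $K$ and large $N$, with probability at least $1-e^{-2\eta_0N}$,
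\begin{equation}\label{good}
\Big\|\sum_{s\in\cT_a}c_s(e^a_s-g_s)\Big\|\le K\sqrt{\eta_0}\,|c|\qquad\text{for all $c$ and both $a$.}
\end{equation}

\subsection{Fixing the order parameters}
The ball of radius $B$ in $\RR^T$ has a $\delta/4$-net of at most $(1+8B/\delta)^T$ points. Hence there are nonrandom $\bar c_1,\dots,\bar c_k$ in this ball and an event $E'\subset E$ on which \eqref{good} holds and $|c_j-\bar c_j|\le\delta/4$ for all $j$, with
\[
\PP(E')\ge\tfrac12e^{-\eta_0N}(1+8B/\delta)^{-kT}\ge e^{-\eta_1N},\qquad\eta_1=C(k,B)\,c_0\delta^2 .
\]
Let $\QQ$ be the law of $g=(g_1,\dots,g_T)$ conditioned on $E'$. Its relative entropy with respect to the Gaussian law is at most $\eta_1N$.

Talagrand's inequality \cite{Tal} states in one dimension that the increasing map $\Phi$ which sends $Z\sim\mathcal N(0,1)$ to a law $\mu$ satisfies $\E(\Phi(Z)-Z)^2\le2\,{\rm KL}(\mu\,\|\,\mathcal N(0,1))$. We generate the coordinates of $g\sim\QQ$ one at a time, in order of increasing $s$, from a standard Gaussian array $\tilde g$. Each time we use the increasing map to the conditional law given the preceding coordinates. Then $g_s$ is a function of $\tilde g_1,\dots,\tilde g_s$, and the chain rule for relative entropy gives
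\begin{equation}\label{transport}
\sum_s\E\|g_s-\tilde g_s\|^2\le2\eta_1 .
\end{equation}

\subsection{Passing to a single site}
Fix $a$. Let $I_a$ be an independent uniform index and put $Z_s=\tilde g_s(I_a)$ for $s\in\cT_a$. Let $\omega_a$ consist of $I_a$, the array $\tilde g$ with these entries replaced by zero, and further independent standard Gaussians $Z'_s$, $s\in\cT_a$. The $Z_s$ are independent standard Gaussians, independent of $\omega_a$.

The variables $\xi_s=e^a_s(I_a)$ are functions of $(\omega_a,Z)$ and are orthonormal in $L^2$. For $s\notin\cT_a$, $\xi_s$ involves only $\omega_a$ and the $Z_u$ with $u<s$. By \eqref{good}, \eqref{transport} and Cauchy--Schwarz,
\[
\Big\|\sum_{s\in\cT_a}c_s(\xi_s-Z_s)\Big\|\le\delta'|c|,\qquad\delta'=K\sqrt{\eta_0}+\sqrt{2\eta_1},
\]
for every nonrandom $c$.

For $s\notin\cT_a$ and $u\in\cT_a$ put $b_{su}=\E[\xi_sZ_u]=\E[\xi_s(Z_u-\xi_u)]$. Then $\|b\|_{\rm op}\le\delta'$, and $b_{su}=0$ for $u>s$. Define
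\begin{equation}\label{hatxi}
\hat\xi^a_s=Z_s\quad(s\in\cT_a),\qquad
\hat\xi^a_s=\xi_s-\sum_{u\in\cT_a}b_{su}(Z_u-Z_u')\quad(s\notin\cT_a).
\end{equation}
The variables $\xi_s-\sum_ub_{su}Z_u$ are orthogonal to all $Z_u$ and have Gram matrix $1-bb^\dagger$. The independent terms in $Z'$ add $bb^\dagger$. So the system $(\hat\xi^a_s)_{s\le T}$ is exactly orthonormal, and
\begin{equation}\label{close}
\Big\|\sum_sc_s(\hat\xi^a_s-\xi_s)\Big\|\le3\delta'|c| .
\end{equation}
For $s\notin\cT_a$, $\hat\xi^a_s$ is still a function of $\omega_a$ and the $Z_u$ with $u<s$.

\subsection{Embedding in the tower}
Take the tower over $(\omega_1,\omega_2)$. We realize both systems in it by induction on $s$, in such a way that $U\hat\xi^1_s=\hat\xi^2_s$ and that $\hat\xi^a_s\in\cH^a$ for $s\in\cT_a$. Orthonormal elements of $\cH^a$ are independent standard Gaussians, independent of $\omega_a$. The variables constructed at each stage therefore have the correct joint law on each side.

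At step $s$, let $a$ be the side with $s\notin\cT_a$. Define $\hat\xi^a_s$ by \eqref{hatxi}, as a function of $\omega_a$ and of the Gaussians already constructed. By equality of laws it has norm one and is orthogonal to all earlier $\hat\xi^a_u$. It is independent of the orthogonal complement in $\cH^a$ of the Gaussians already constructed. Hence $\hat\xi^a_s\in\cK^a$. Put $\hat\xi^{\bar a}_s=U\hat\xi^a_s\in\cH^{\bar a}$. Since $U$ is unitary, the system on side $\bar a$ remains orthonormal.

Finally, $z^a_j(I_a)$ is a function of $(\omega_a,Z)$. Let $\zeta^a_j$ be the same function of the corresponding variables in the tower. This gives \eqref{law}. By the choice of $E'$ and by \eqref{close},
\[
\Big\|\zeta^a_j-\sum_s\bar c_{js}\hat\xi^a_s\Big\|\le\frac\delta4+3B\delta'\le\frac\delta2
\]
if $c_0$ is small enough. The map $U$ sends the sum for $a=1$ to the sum for $a=2$, and \eqref{link} follows. \qed

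\section{Proof of Theorem \ref{thm:threshold}(a)}
Let $q$ be a stable RS root. Put $\chi=1-q$, $\sigma=\sigma_q$, $\kappa=\kappa(\chi)$ and $\alpha_q=\E\sech^4(H+\sigma Z)$. By \eqref{ident},
\[
q-\chi^2\sigma^2=\sigma^2/\kappa,\qquad\vartheta^2:=\kappa(\alpha_q-\chi^2)<1 .
\]
We start the iteration of \cite{CO} from the vector $x(0)$ with all entries equal to $\sigma/\sqrt\kappa$:
\[
\phi(t)=A_\chi(J)\,x(t),\qquad x(t+1)=\tanh(h+\phi(t))-\chi\phi(t).
\]
Each step takes two products. Fix the final time $t$ and return $m=\tanh(h+\phi(t))$.

Let $E$ be any event determined by the iterates up to time $t+1$, whose probability does not vanish along some subsequence of $N$. Apply Proposition~\ref{prop:transfer} to these iterates, with a small $\delta$, and define $f_a$ by \eqref{choice}. For $Y\in\cH^1$ of norm $\sigma$ and $X\in\cH^2$ of norm $\sigma/\sqrt\kappa$ we have, as $N\to\infty$,
\[
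\E f_1'(Y)\to0,\qquad\|f_1(Y)\|^2\to q-\chi^2\sigma^2,\qquad\E f_2'(X)\to0,\qquad\|f_2(X)\|\to\sigma .
\]
The second limit uses integration by parts.

Constants belong to $\cK^1$, so $X(0)=U(\sigma/\sqrt\kappa)$ belongs to $\cH^2$. By \eqref{stein} we can choose, inductively, $Y(\tau)\in\cH^1$ and $X(\tau)\in\cH^2$ with the above norms such that
\[
Y(\tau)=Uf_2(X(\tau))+o(1),\qquad X(\tau+1)=Uf_1(Y(\tau))+o(1).
\]
By \eqref{hermite}, $\|Y(t+1)-Y(t)\|\le2\sigma\vartheta^t+o(1)$. By \eqref{link} and the Lipschitz continuity of $f_a$, the variable representing $\phi(\tau)$ on side $1$ is within $C_t\delta+o(1)$ of $Y(\tau)$ for $\tau\le t+1$.

Through \eqref{law} this controls the $\QQ$-averages of $\|\phi(t+1)-\phi(t)\|^2$, of $\|m\|^2$ and of $\alpha$. Take for $E$ the event that one of these quantities misses its predicted bound or value on one side by a fixed amount. For small $\delta$ this gives a contradiction. Hence, in probability,
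\[
\|\phi(t+1)-\phi(t)\|\le2\sigma\vartheta^t+o(1),\qquad\|m\|^2\to q,\qquad\alpha\to\alpha_q .
\]
So with probability tending to one, $m$ is $\gamma$-stable for any fixed $\gamma<\min\{1-\AT(q),\chi_+-\chi\}$.

The definition of $A_\chi$ gives $(J-\R(\chi))(x(t+1)+\chi\phi(t+1))=\phi(t+1)$, while $m=x(t+1)+\chi\phi(t)$. The TAP residual of $m$ is therefore at most $C\vartheta^t+o(1)$, with $C$ independent of $t$. A time $t$ of order $\log(1/\eps)$ suffices. \qed

If $A_\chi$ is replaced by a sufficiently close polynomial, the iteration uses only multiplications by $J$, and their number remains independent of $N$.

\section{Proof of Proposition \ref{prop:exist}}
\begin{lemma}\label{lem:brouwer}
Assume {\rm(A)} and $\|\Lambda\|_{\rm op}\le3\beta$, where $\beta$ exceeds a large absolute constant. With probability tending to one the following holds. If some $S\in\{\pm1\}^N$ satisfies
\begin{equation}\label{gapS}
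S_i\big(h_i+((J-\R(0))S)_i\big)\ge\sqrt\beta\qquad\text{at all but $\beta^{-4}N$ sites,}
\end{equation}
then the TAP equations have an exact solution which is $1/(12\beta)$-stable.
\end{lemma}

\begin{proof}
Put $k=\lceil\beta^{-4}N\rceil$. Let $V$ be the set of vectors in $\{0,\pm1\}^N$ with at most $3k$ nonzero entries. Then $\log|V|\le CN\beta^{-4}\log\beta$. We apply \eqref{levy} to the directions of $u\pm v$ and take a union bound. With probability tending to one,
\begin{equation}\label{rip}
|u^\dagger(J-\R(0))v|\le Ck\beta^{-1}\sqrt{\log\beta}\le k\qquad\text{for all }u,v\in V .
\end{equation}

Let $\mathcal B$ be the convex compact set of $m\in[-1,1]^N$ with $\sum_i|m_i-S_i|\le6k$. For $m\in\mathcal B$ the vector $(m-S)/2$ lies in the convex hull of $V$. By \eqref{rip}, fewer than $k$ entries of $(J-\R(0))(m-S)$ exceed $2$ in absolute value.

On $\mathcal B$ we have $\alpha\le\chi\le13\beta^{-4}\le1/(12\beta)$, whereas $\chi_+\ge1/(6\beta)$. Since $A_\chi$ has mean zero, $\R(\chi)$ lies in $[-3\beta,3\beta]$. For $\chi\le1/(12\beta)$ this gives $|A_\chi|\le12\beta$ on the support of ${\rm P}$, so $\R'\le\kappa\le144\beta^2$. Hence every $m\in\mathcal B$ is $1/(12\beta)$-stable and satisfies $|\R(\chi)-\R(0)|\le1$.

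It follows that $S_i(h_i+\phi_i)\ge\sqrt\beta-3$ at all but $2k$ sites. Therefore
\[
\sum_i|\tanh(h_i+\phi_i)-S_i|\le4k+2Ne^{-2(\sqrt\beta-3)}\le6k .
\]
The continuous map $m\mapsto\tanh(h+\phi)$ sends $\mathcal B$ into itself. It has a fixed point by Brouwer's theorem.
\end{proof}

\subsection{The projection ensemble}
Put $\beta=\rho^{-4}$. We realize $\Pi$ as the projection on the row space of a $\lfloor\rho N\rfloor\times N$ standard Gaussian matrix $G$. We use the capacity theorem for the symmetric binary perceptron \cite{APZ,PX,ALS}: if
\[
\rho\,\log\big(1/\PP(|Z|\le\delta)\big)<\log2,
\]
then with probability tending to one there is $S\in\{\pm1\}^N$ with $\max_j|(GS)_j|\le\delta\sqrt N$. The analytic hypothesis used in \cite{APZ,PX} is verified in \cite{ALS}.

For small $\rho$ we may take $\delta=\rho^{12}$. The smallest singular value of $G$ exceeds $\sqrt N/2$ with probability tending to one, so $\|\Pi S\|^2\le4\rho^{25}$. Now
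\[
(J-\R(0))S=\rho^{-3}S-\beta\,\Pi S .
\]
The fraction of sites with $\beta|(\Pi S)_i|>1$ is at most $4\rho^{17}$. The fraction with $|h_i|>\rho^{-3}/4$ tends to $\PP(|Z|>1/(4\rho))$. For small $\rho$ their sum is less than $\rho^{16}=\beta^{-4}$. At all other sites the left side of \eqref{gapS} is at least $\frac34\rho^{-3}-1\ge\sqrt\beta$. Lemma~\ref{lem:brouwer} gives the stable solution.

It remains to exclude stable RS roots. With $z={\rm M}^{-1}(\chi)$, the quantity $\chi^2\R'(\chi)$ is the variance of $(z-\lambda)^{-1}$ under ${\rm P}$ divided by its second moment. The second moment is at most $z^{-2}$, and $z\le1/\chi$. Hence
\[
\R'(\chi)\ge\rho(1-\rho)(\chi+1/\beta)^{-2}.
\]
Let $\Psi(q)=q$. The total field is Gaussian with variance $s^2=\rho^{-4}+q\R'(\chi)$. So $\chi=\E\sech^2(sZ)$ and $\E\sech^4(sZ)$ both lie between $c/s$ and $C/s$, with absolute constants.

If $s^2\ge2\rho^{-4}$, then $\R'(\chi)\ge s^2/2$ and $\AT(q)\ge cs/2$. Otherwise both averages are of order $\rho^2$, so $\R'(\chi)\ge c\rho^{-3}$ and $\AT(q)\ge c/\rho$. In both cases $\AT(q)>1$ for small $\rho$.

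\subsection{The SK model}
By \cite[Theorem~3]{DGZ}, for every $\delta>0$, with probability tending to one some $S$ has $S_i(WS)_i\ge0.3$ at all but $\delta N$ sites. For large $\beta$ this implies \eqref{gapS}, and Lemma~\ref{lem:brouwer} applies. On the other hand $\sigma_q\le\beta$, so for every admissible $q$
\[
\AT(q)\ge\beta^2\sech^4(|h|+1)\,\PP(|Z|\le1/\beta).
\]
The right side exceeds one for large $\beta$. \qed

\end{document}
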